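# Sharp Round Bounds for Shuffling Big Data by Pairwise Exchanges among $2^L$ Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed bootstrap Metropolis–Hastings algorithm of Liang, Kim and Song (2016) keeps a random subset of the data on each of $k$ processors, and mixes the subsets by letting pairs of processors exchange uniformly selected observations. We study how many parallel rounds such a scheme needs to bring a known partition close to a uniformly random one in total variation. Let $L=\log_2k$, and suppose that each processor holds $s$ observations, with $s$ at least a large constant times $kL^4$. Every schedule of pairs and exchange sizes fixed in advance needs $\frac32L+\frac12\log_2L-O(1)$ rounds. If $k\ge8$ is a power of two and $s$ is even, this bound is attained up to an additive constant, however large the dataset is. Under the same conditions, a random schedule that is averaged out needs only $L+O(\log L)$ rounds, and fewer than $L$ do not suffice. For fixed such $k$, the least length of a fixed schedule whose error vanishes as $s\to\infty$ is exactly $2L$. The original scheme, run with any fixed exchange fraction other than one half, needs at least a constant times $\log s$ iterations.

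**Keywords:** Bernoulli–Laplace Model; Big Data; Butterfly Network; Data Exchange; Mixing Time; Parallel Computing

## 1 Introduction

A dataset that is too large for one machine has to be divided among many. Subsampling methods usually treat each part as a random sample of the whole, whereas data often arrive ordered by time, place or source. The partition must then be randomized, and this costs communication.

Liang, Kim and Song (2016, Section 5.1) addressed this point for their bootstrap Metropolis–Hastings (BMH) algorithm. In their Algorithm 3, each of $k$ processors picks a random partner, and the two exchange $M$ randomly selected observations. They showed by simulation that a sorted dataset looks mixed after about ten iterations, and left the choice of $M$ to experiment. This raises the question of how far the scheme can be improved by choosing the partners and exchange sizes as well as possible.

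We answer this question for large datasets when the number of processors is a power of two. Let each processor hold $s$ observations, and put

$$L=\log_2k,\qquad R_*(k)=\tfrac32L+\tfrac12\log_2L .$$

Let $C$ be a large constant depending on the desired accuracy. For any $k$ and $s\ge CkL$, every fixed schedule with at most $R_*(k)-C$ rounds leaves the partition at total variation distance nearly one from uniform (Theorem 1). If $k\ge8$ is a power of two, $s$ is even and $s\ge CkL^4$, some fixed schedule with at most $R_*(k)+C$ rounds makes the distance nearly zero (Theorem 3). With $n=ks$, the size condition holds for large $n$ when $k=O(n^\gamma)$ and $\gamma<1/2$. Theorems 2 and 4 treat vanishing error and random schedules.

The factor $3/2$ cannot be seen from a single observation, whose position can be made exactly uniform in $L$ rounds. Its heuristic source is that each exchange moves a prescribed number of observations. This makes the table of origins against destinations too regular. Each of about $kL$ exchanges removes a fraction of about $k2^{-R}$ of the variance in one direction of the table. Together these deficits are detectable until $kL(k2^{-R})^2$ is of order one, which happens at $R=R_*(k)$.

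The closest earlier work concerns Bernoulli–Laplace urns. Two urns were analyzed by Diaconis and Shahshahani (1987) and, for large exchanges, by Eskenazis and Nestoridi (2018) and Alameda et al. (2022). Nestoridi and White (2016) showed that two urns exchanging half of their contents mix in a bounded number of steps, and gave bounds for a cycle of urns. Scarabotti (1997), Goenka, Hermon and Schmid (2025) and Goenka and Prodromidis (2026) obtained sharp results for several urns, each giving up one ball at a time. These papers study given chains and do not optimize over schedules. Related depth questions have been studied for networks of random switches with one card at each site (Mironov, 2026; Platnick and Anand, 2026), including the Thorp shuffle (OpenAI, 2026). The counting bound used for the Thorp shuffle gives only about $L$ rounds in our setting. Axtmann and Sanders (2016) used $L$ rounds of half exchanges on a hypercube to remove data skew. Our schedules begin with their procedure. We know of no earlier result giving the optimal number of rounds for a growing number of large urns.

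Section 2 defines the exchange algorithm. Section 3 proves the lower bounds, and Section 4 constructs the schedules that attain them. Section 5 returns to the original scheme, and Section 6 discusses limitations. Two longer proofs are given in the Supplementary Material at the end.

## 2 The Data Exchange Algorithm

There are $k\ge2$ processors, each holding $s\ge2$ labeled observations, and $n=ks$. The processor on which an observation starts is its *origin*. A *schedule* of length $R$ specifies, for each round $r=1,\dots,R$, a set of disjoint pairs of processors and a size $M\in\{0,\dots,s\}$ for each pair.

**Algorithm 1.** For $r=1,\dots,R$, do the following in parallel for each pair of round $r$.

1. Each of the two processors selects $M$ of its observations uniformly without replacement, using fresh randomness.
2. The two selected sets change places.

Let $\mu$ be the law of the final assignment of observations to processors. Let $\mu_*$ be the uniform law on the set $\Omega$ of assignments with $s$ observations per processor, and put $d=\|\mu-\mu_*\|_{TV}$. Three remarks explain these definitions.

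- The scheme of Liang, Kim and Song is an instance of Algorithm 1 once its partners and sizes are given.
- For a random schedule, one may measure the distance conditionally on the schedule or after averaging over it. Theorem 1 applies to the first notion. We call the second the *marginal distance*.
- Total variation does not increase under further computation. The law of an entire BMH run started from $\mu$ is therefore within $d$ of the law of a run started from $\mu_*$.

Throughout, $C$ denotes absolute constants and $C_\varepsilon$ constants depending only on $\varepsilon$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $u$ for the uniform probability vector in $\mathbb R^k$, and $J=kuu^T$.

## 3 Lower Bounds for Fixed Schedules

### 3.1 Moments of the Count Table

Let $N_r(c,i)$ be the number of observations of origin $c$ on processor $i$ after round $r$, and let $N=N_R$. Under $\mu_*$ this is a contingency table with fixed margins, so

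$$E_*N=sJ,\qquad \operatorname{Cov}_*(N)=\frac{s^2}{n-1}(I-J)\otimes(I-J). \tag{1}$$

Let $i'$ be the partner of $i$ in round $r$, and let $p=M/s$ be their exchange fraction. An idle processor has $p=0$ and $i'=i$. Let $W_r$ be the symmetric stochastic matrix that moves $i$ to $i'$ with probability $p$. Define

$$A_r=W_1\cdots W_r,\quad A=A_R,\quad B_r=W_{r+1}\cdots W_R,\quad F_r=|B_r-J|^2=|B_r|^2-1,$$

$$\kappa_{r,i}=p(1-p),\qquad a_{r,i}=A_{r-1}e_i,\qquad w_{r,i}=B_r^T(e_{i'}-e_i).$$

Then $EN_r=sA_r$ and $F_0=|A-J|^2$. Since $I-W_r^2=\sum_i\kappa_{r,i}(e_{i'}-e_i)(e_{i'}-e_i)^T$, we have

$$\sum_i\kappa_{r,i}w_{r,i}w_{r,i}^T=B_r^TB_r-B_{r-1}^TB_{r-1},\qquad \sum_i\kappa_{r,i}|w_{r,i}|^2=F_r-F_{r-1}. \tag{2}$$

Let $x_0=c,x_1,\dots,x_R$ be a Markov chain with transition matrices $W_r$. For $v\in\mathbb R^k$, the martingale $(B_rv)(x_r)$ gives $\operatorname{Var}v(x_R)=\sum_{r,i}\kappa_{r,i}a_{r,i}(c)\langle v,w_{r,i}\rangle^2$. Applying this to each row of a matrix $\phi$ yields

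$$\sum_{r,i,c}\kappa_{r,i}a_{r,i}(c)\langle\phi,e_cw_{r,i}^T\rangle^2\le\sum_{c,j}A(c,j)\phi(c,j)^2. \tag{3}$$

We reveal the selections one observation at a time. In round $r$, processor $i$ draws $m=\min(M,s-M)$ observations, namely those to be sent if $M\le s/2$ and those to be kept otherwise. Index all draws by $t$ in order of rounds. For a draw made at $(r,i)$, write $t\in(r,i)$, $a_t=a_{r,i}$ and $w_t=w_{r,i}$. Let $c_t$ be the origin of the observation drawn, and let $\nu_t$ be its conditional law given the earlier draws. Its unconditional law is $a_t$.

**Lemma 1:** *There are deterministic $\beta_t\in[-1,1]$ with $\sum_{t\in(r,i)}\beta_t^2\le(s+2)\kappa_{r,i}$ such that*

$$N-sA=\sum_t\beta_t(e_{c_t}-\nu_t)w_t^T. \tag{4}$$

*Consequently, for every matrix $\phi$,*

$$\operatorname{Var}\langle\phi,N\rangle\le(s+2)\sum_{c,j}A(c,j)\phi(c,j)^2. \tag{5}$$

**Proof:** We have $N_rB_r-N_{r-1}B_{r-1}=\sum_i\eta_{r,i}w_{r,i}^T$, where $\eta_{r,i}$ is the vector of origin counts sent by $i$, minus its conditional mean. The $q$th draw changes the conditional mean of $\eta_{r,i}$ by $\pm\frac{s-m}{s-q}(e_{c_t}-\nu_t)$. This gives (4). Since $s-m\ge s/2$,

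$$\sum_{q=1}^m\frac{(s-m)^2}{(s-q)^2}\le\Big(1+\frac2s\Big)\sum_{z=s-m}^{s-1}\frac{(s-m)^2}{z(z+1)}=(s+2)\kappa_{r,i}.$$

The terms of (4) are martingale differences, so (5) follows from (3). ∎

The next lemma shows that a good schedule must have $A$ very close to $J$. Its proof uses a known inequality between means, variances and total variation (Nishiyama, 2022).

**Lemma 2:** *Every schedule satisfies*

$$\frac d{1-d}\ge\frac{nF_0}{4(1+2/s)(1+k\sqrt{F_0})},$$

*and the right side is increasing in $F_0$.*

**Proof:** The means of $\langle A-J,N\rangle$ under $\mu$ and $\mu_*$ differ by $sF_0$. By (1) and (5), both variances are at most $v=(s+2)(F_0/k+F_0^{3/2})$. In a maximal coupling, the two variables agree on an event of probability $1-d$. By Cauchy–Schwarz, conditioning on this event moves each mean by at most $\sqrt{vd/(1-d)}$. Hence $s^2F_0^2\le4vd/(1-d)$. ∎

### 3.2 The Variance Deficit

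For an integer $\ell\le R$, define

$$\tau_\ell=k\sum_{r\le\ell}\sum_i\kappa_{r,i}\,|a_{r,i}-u|^2\,|w_{r,i}|^2.$$

A round at most doubles the support of a vector. Thus $a_{r,i}$ has at most $2^{r-1}$ nonzero entries, and each row of $B_m$ has at most $2^{R-m}$. It follows that

$$k|a_{r,i}-u|^2\ge k2^{1-r}-1,\qquad F_m\ge k2^{m-R}-1. \tag{6}$$

Take $\ell=\lfloor L\rfloor$. Then $k2^{1-r}-1\ge\sum_{m=r}^\ell k2^{-m}$, so (2) gives

$$\tau_\ell\ge\sum_{m=1}^\ell k2^{-m}(F_m-F_0).$$

Every term is nonnegative. If $F_0\le1$ and $m\ge R-L+2$, the $m$th term is at least $k^22^{-R}/2$. Therefore, when $F_0\le 1$ and $R\ge L$,

$$\tau_\ell\ge\tfrac12(2L-R-3)\,k^22^{-R}. \tag{7}$$

This deficit lies in few directions. Let $k\ge4$ and $\rho=k\ell\le(k-1)^2$. Among the matrices with zero row and column sums, choose a subspace of dimension $\rho$ containing every $(a_{r,i}-u)w_{r,i}^T$ with $r\le\ell$. Let $\Pi$ be the orthogonal projection onto it, and put $\sigma^2=s/k$.

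**Lemma 3:** *For each $\varepsilon\in(0,1)$ there is $C'_\varepsilon$ such that the following holds. If $k\ge4$, $L\le R\le2L$, $k^2F_0\le1$ and $s\ge C'_\varepsilon kL$, then*

$$\mu\big\{|\Pi(N-sA)|^2\le\sigma^2(\rho-\tau_\ell+C'_\varepsilon\sqrt\rho)\big\}\ge1-\varepsilon/2,$$

$$\mu_*\big\{|\Pi N|\ge\sigma(\sqrt\rho-C'_\varepsilon)\big\}\ge1-\varepsilon/2.$$

Section S.1 contains the proof. The main lower bound now follows.

**Theorem 1:** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all $k\ge2$ and $s\ge C_\varepsilon kL$, every schedule with at most $R_*(k)-C_\varepsilon$ rounds has $d\ge1-\varepsilon$.*

**Proof:** Note that $k^2F_0=(k/s)\,nF_0$. By Lemma 2 there is $y=y(\varepsilon)$ such that $nF_0\ge y$ and $s\ge k$ imply $d\ge1-\varepsilon$. We may therefore assume $nF_0<y$. Taking $C_\varepsilon\ge y$ then gives $k^2F_0\le1$.

Let $x=x(\varepsilon)$ be chosen below. By enlarging $C_\varepsilon$, we make the statement empty for small $k$. By adding idle rounds, we may assume $R=\lfloor R_*(k)-x\rfloor$. For large $k$ we have $R\ge L$ and $2L-R-3\ge L/5$, so (7) gives

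$$\tau_\ell\ge2^x\sqrt{kL}/10\ge2^x\sqrt\rho/10.$$

Also $|\Pi(sA)|\le s\sqrt{F_0}\le\sigma\sqrt y$. On the first event of Lemma 3, concavity of the square root therefore gives

$$|\Pi N|/\sigma\le\sqrt\rho+\sqrt y+C'_\varepsilon/2-2^x/20.$$

Choose $x$ so that this is less than $\sqrt\rho-C'_\varepsilon$. The two events of Lemma 3 are then disjoint, and $d\ge1-\varepsilon$. ∎

### 3.3 A Fixed Number of Processors

More rounds are needed if the error has to vanish while $k$ stays fixed.

**Theorem 2:** *Fix $k\ge2$ and $R$. If some sequence of schedules of length $R$ has $d\to0$ as $s\to\infty$, then $R\ge2\lceil L\rceil$.*

**Proof:** Otherwise we may take $R=2\ell-1$, where now $\ell=\lceil L\rceil$. Put $\lambda=k2^{1-\ell}-1>0$. Lemma 2 gives $nF_0\to0$, and (2) and (6) give $\tau_\ell\ge\lambda(\lambda-F_0)$. Moreover,

$$E|e_{c_t}-\nu_t|^2\le E|e_{c_t}-a_t|^2=1-1/k-|a_t-u|^2.$$

Together with (2) and (4), this yields

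$$E|N-sJ|^2/\sigma^2\le nF_0+(1+2/s)\big[(k-1)^2-\tau_\ell\big]\le(k-1)^2-\lambda^2+o(1).$$

The variable $|N-sJ|^2/\sigma^2$ is Pearson's statistic. It converges in law to $\chi^2_{(k-1)^2}$ under $\mu_*$, and hence under $\mu$. This contradicts Fatou's lemma. ∎

## 4 Butterfly Schedules

The constructions require the following condition.

(A) $k=2^L$ for an integer $L\ge3$, and $s$ is even.

**Algorithm 2.** Label the processors by $\{0,1\}^L$ and use $M=s/2$ in every exchange.

1. In round $l=1,\dots,L$, pair the labels that differ only in digit $l$. We call these rounds a *butterfly*.
2. Run $h$ further rounds, each given by a perfect matching.

For such a schedule, $R=L+h$ and $A=J$. Write $B=B_L$ and $b=\|B-J\|_{op}^2$.

### 4.1 A Chi-Square Bound

Let $\chi_\alpha$, $\alpha\in\{0,1\}^L$, be the orthonormal Walsh basis. Let $H_l$ project onto the $2^{l-1}$ basis vectors whose last nonzero digit is digit $l$. Define

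$$U_l=W_1\cdots W_{l-1}-J,\qquad V_l=B^TH_lB,\qquad K=\sum_{l=1}^LU_l\otimes V_l.$$

The $U_l$ are decreasing projections of rank $k2^{1-l}-1$, and $\sum_lH_l=I-J$. Hence $0\preceq K\preceq b\,(I-J)\otimes(I-J)$.

For $l\le L$, the vector $a_{l,i}$ depends only on digits $l,\dots,L$ of $i$, while $w_{l,i}w_{l,i}^T$ depends only on the other digits. The sum over $i$ therefore factors, and (2) gives

$$\frac k4\sum_i a_{l,i}a_{l,i}^T\otimes w_{l,i}w_{l,i}^T=(U_l+J)\otimes V_l.$$

For $r>L$ we have $a_{r,i}=u$. Let $\Phi$ be the linear map with $\Phi e_{r,i}=\frac12\sqrt k\,a_{r,i}\otimes w_{r,i}$. Summing over all rounds and using (2) again, we obtain

$$\Phi\Phi^T=J\otimes(I-J)+K. \tag{8}$$

The next lemma shows that $K$ controls the entire law of the partition.

**Lemma 4:** *Assume (A). Consider two instances of Algorithm 2 with the same length $R$, possibly with different labelings, and both with $b\le1/2$. Let $\mu,\mu'$ be their laws and $K,K'$ their operators. There are absolute constants $C_0,C$ such that, if $s\ge C_0kR^4$, then*

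$$\sum_{y\in\Omega}\frac{\mu(y)\mu'(y)}{\mu_*(y)}\le\exp\big\{\operatorname{tr}(KK')+CkR^4/s\big\}.$$

Section S.2 contains the proof. When $\mu=\mu'$, the left side is at least $1+4d^2$ by Cauchy–Schwarz.

### 4.2 Optimal Fixed Schedules

**Theorem 3:** *Assume (A).*

*(i) Two consecutive butterflies, with $2L$ rounds in all, give $d\le CL^2\sqrt{k/s}$.*

*(ii) For each $\varepsilon\in(0,1)$ there is an instance of Algorithm 2 with at most $R_*(k)+C_\varepsilon$ rounds such that $d\le\varepsilon$ whenever $s\ge C_\varepsilon kL^4$. Its pairs depend only on $k$ and $\varepsilon$.*

**Proof:** In (i) we have $B=J$ and $K=0$. Lemma 4 gives the claim when its size condition holds, and the claim is trivial otherwise.

For (ii), let $h=\lceil\frac12L+\frac12\log_2L\rceil+x$ for a large integer $x=x(\varepsilon)$. If $h\ge L$, use (i). Otherwise choose the $h$ matchings independently and uniformly. We bound $E\operatorname{tr}K^2$.

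Let $W=(I+P)/2$, where $P$ is the permutation matrix of a uniform perfect matching. Let $T$ be symmetric with $Tu=0$. Write $D_T$ and $O_T$ for the sums of its squared diagonal and off-diagonal entries. Then $E\operatorname{tr}(PT^2)=-|T|^2/(k-1)$. Separating equal and disjoint edges of the matching gives

$$E\operatorname{tr}(PTPT)=\frac{(\operatorname{tr}T)^2-D_T+O_T}{k-1}+\frac{(\operatorname{tr}T)^2-4D_T+2O_T}{(k-1)(k-3)}\le\frac{(\operatorname{tr}T)^2+|T|^2}{k-3}.$$

Since $W$ is a projection and $k\ge8$,

$$E|WTW|^2=E\operatorname{tr}(WTWT)\le\frac14\Big(|T|^2+\frac{(\operatorname{tr}T)^2}{k-3}\Big). \tag{9}$$

Put $q=\frac14(1+\frac1{k-3})$. Taking $T=vv^T$ shows that $E|Wv|^4\le q|v|^4$ for $v\perp u$.

The matrix $S=BB^T-J$ arises from $I-J$ by $h$ independent steps $T\mapsto WTW$. After $j$ steps, Minkowski's inequality gives $E(\operatorname{tr}T)^2\le(k-1)^2q^j$. Induction with (9) then yields

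$$E|S|^2\le2(h+1)kq^h,\qquad E\langle\chi_\alpha,S\chi_\alpha\rangle^2=E|B^T\chi_\alpha|^4\le q^h\quad(\alpha\ne0).$$

The law of $S$ is invariant under relabeling. Invertible linear maps of $\mathbb F_2^L$ act transitively on ordered pairs of distinct nonzero vectors. For such a pair, therefore,

$$E\langle\chi_\alpha,S\chi_{\alpha'}\rangle^2\le\frac{E|S|^2}{(k-1)(k-2)}.$$

Now

$$\operatorname{tr}K^2=\sum_{l,l'}\big(k2^{1-\max(l,l')}-1\big)|H_lSH_{l'}|^2. \tag{10}$$

We have $\sum_{l,l'}2^{\min(l,l')-1}\le4k$, and $q^h\le2\cdot4^{-h}$ because $h<L$. Hence

$$E\operatorname{tr}K^2\le kLq^h+\frac{4k^2E|S|^2}{(k-1)(k-2)}\le CkL4^{-h}\le C4^{-x}.$$

Fix matchings for which $\operatorname{tr}K^2\le C4^{-x}$. By (10), $b^2\le|S|^2\le\operatorname{tr}K^2$, so $b\le1/2$ for large $x$. Lemma 4 gives $1+4d^2\le\exp(C4^{-x}+CkL^4/s)$, which proves (ii). ∎

Part (i) matches Theorem 2 exactly, and part (ii) matches Theorem 1 up to an additive constant.

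### 4.3 Random Labels

The test in Theorem 1 uses knowledge of the schedule. If the schedule is random and is averaged out, asymptotically one third of the rounds can be saved, and no more.

**Theorem 4:** *Assume (A), and let $\varepsilon\in(0,1)$. There is an instance of Algorithm 2 with at most $L+C\log L+C_\varepsilon$ rounds which, when the labels are assigned to the processors uniformly at random, has marginal distance at most $\varepsilon$ whenever $s\ge C_\varepsilon kL^4$. Every random schedule with fewer than $L$ rounds has marginal distance at least $1-k^2e^{-s/k}$.*

**Proof:** With fewer than $L$ rounds, $N$ always has a zero entry. This has probability at most $k^2e^{-s/k}$ under $\mu_*$, which proves the second claim.

For the first, take a 4-regular bipartite graph on $k$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt3$. Such graphs arise from $K_{4,4}$ by repeated 2-lifts (Marcus, Spielman and Srivastava, 2015). Split it into four perfect matchings. Suppose that their projections, applied in turn, reduce the squared norm of a unit vector $v\perp u$ by $\eta$. Then $v$ is within $2\sqrt\eta$ of the range of each projection. The four squared distances sum to at least $2-\sqrt3$, so $\eta\ge(2-\sqrt3)/16$. For any $\delta\in(0,1)$, repeating these matchings therefore gives $b\le\delta/L^2$ with $h=O(\log(L/\delta))$.

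Let $g$ be a uniform permutation matrix. By Lemma 4, the marginal distance $\bar d$ satisfies

$$1+4\bar d^{\,2}\le e^{CkR^4/s}\,E\exp\sum_{l,l'}\operatorname{tr}(U_lgU_{l'}g^T)\operatorname{tr}(V_lgV_{l'}g^T). \tag{11}$$

Consider one term, and call its two factors $T_1,T_2\ge0$. By symmetry, assume $m=2^{l-1}\le m'=2^{l'-1}$. We use the norm $\|Z\|_{\psi}=\inf\{\lambda:Ee^{|Z|/\lambda}\le2\}$. We also use the inequality of Carlen, Lieb and Loss (2006): for nonnegative functions $f_i$,

$$E\prod_if_i(g(i))\le\prod_i\Big(\frac1k\sum_jf_i(j)^2\Big)^{1/2}. \tag{12}$$

For $\alpha\neq0$, the vector $v_\alpha=B^T\chi_\alpha$ has sum zero, entries bounded by $k^{-1/2}$, and squared norm at most $b$. By (12) and Hoeffding's lemma, $E\exp(\lambda\langle v_\alpha,gv_{\alpha'}\rangle)\le\exp(\lambda^2b/k)$. Since $T_2$ is a sum of $mm'$ squares of such inner products, $\|T_2\|_\psi\le Cmm'b/k$. Also $T_2\le b\operatorname{tr}V_l\le b^2m$.

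The vectors $y_i=U_{l'}e_i$ have sum zero and $|y_i|^2\le1/m'$. The matrix $U_l+J$ averages over $k/m$ blocks of size $m$, so

$$mT_1=\sum_{\text{blocks }\mathcal I}\Big|\sum_{i\in \mathcal I}y_{g^{-1}(i)}\Big|^2.$$

For each block, write $e^{|v|^2/16}=Ee^{\langle\zeta,v\rangle/\sqrt8}$ with an independent standard Gaussian vector $\zeta$. Apply (12) given these vectors, and then Jensen's inequality to the square root. The result is

$$Ee^{mT_1/16}\le\big(Ee^{|\bar y|^2/4}\big)^{k/(2m)},$$

where $\bar y$ is a sum of $m$ independent uniform draws from the $y_i$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $P(|\bar y|^2>z)\le2e^{-zm'/(2m)}$. Hence $Ee^{|\bar y|^2/4}\le1+2m/m'$ and $Ee^{mT_1/16}\le e^{k/m'}$. It follows that $\|(mT_1-16k/m')_+\|_\psi\le32$. Finally,

$$T_1T_2\le\frac{16k}{mm'}T_2+b^2(mT_1-16k/m')_+ ,$$

so $\|T_1T_2\|_\psi\le Cb$.

The sum in (11) thus has norm at most $CL^2b\le C\delta$. By Jensen's inequality, its exponential moment is at most $2^{C\delta}$ when $C\delta\le1$. Choose $\delta$ small and then $C_\varepsilon$ large. ∎

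## 5 Data Exchange with Random Partners

One iteration of the scheme of Liang, Kim and Song consists of $k$ exchanges, one initiated by each processor. Suppose that $p=M/s$ is constant and $p\notin\{0,\frac12,1\}$; for $p\in\{0,1\}$ the subsets never mix. Each exchange matrix has determinant $1-2p$. After $T$ iterations, the arithmetic–geometric mean inequality for the squared singular values of $A$ on $u^\perp$ gives

$$F_0\ge F:=(k-1)\,|1-2p|^{2kT/(k-1)}, \tag{13}$$

whichever partners were chosen.

**Theorem 5:** *Under these assumptions, marginal distance at most $1/2$ requires*

$$T\ge\Big(1-\frac1k\Big)\frac{\log(s/64)}{2\log(1/|1-2p|)}.$$

**Proof:** By (5), $E|N-sA|^2\le2sk$ for every list of partners. By (1), $E_*|N-sJ|^2\le2sk$. The event $\{|N-sJ|\ge s\sqrt F/2\}$ does not involve the partners. By Markov's inequality, its probability is at least $1-8k/(sF)$ under the scheme and at most $8k/(sF)$ under $\mu_*$. Hence $sF\le32k\le64(k-1)$, which is the stated bound. ∎

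The simulation of Liang, Kim and Song has $n=200{,}000$, $k=100$, $M=500$ and $T=10$. Here (13) gives $F_0\ge8.2\times10^{-5}$, and Lemma 2 gives $d>2/3$ for every possible list of partners. This is compatible with their scatterplot, which displays one subset. Given the partners, the partition as a whole is still far from uniform.

## 6 Discussion

Under (A) and for $s\ge C_\varepsilon kL^4$, the shortest fixed schedule with $d\le\varepsilon$ has $\frac32L+\frac12\log_2L+O_\varepsilon(1)$ rounds. It suffices to exchange half of the local data each time, first along a hypercube and then along suitable matchings. Varying $M$ can save at most a bounded number of rounds.

The lower bounds hold for all $k$, but the constructions need $k$ to be a power of two. Some such restriction is unavoidable for half exchanges. For any other $k$, the entries of $A$ are multiples of $2^{-R}$, so $F_0\ge4^{-R}$, and Lemma 2 gives $d\to1$ as $s\to\infty$ with $R$ fixed. We have not determined the optimum for such $k$ with unequal sizes, nor for small $s$.

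Our results concern uniformly selected observations and prescribed exchange sizes. They do not cover protocols that route observations to preassigned destinations. They also concern the randomness of the partition only, and do not address the convergence of the BMH chain given that partition.

## Supplementary Material

### S.1 Proof of Lemma 3

We may assume $\sigma^2\ge4L$, so that $\rho\le s$ and $R\le\sigma^2$. The condition $k^2F_0\le1$ gives $A(c,j)\le2/k$. Let $\xi_t$ be the image under $\Pi$ of the $t$th term of (4), and let $X_t=\sum_{t'\le t}\xi_{t'}$. Define

$$g_t(c)=\beta_t^2\big|\Pi((e_c-a_t)w_t^T)\big|^2,\qquad G=\sum_tg_t(c_t).$$

Both $g_t$ and $|\xi_t|^2$ lie in $[0,4]$, and

$$|\Pi(N-sA)|^2=G+\sum_t\big(|\xi_t|^2-g_t(c_t)\big)+2\sum_t\langle X_{t-1},\xi_t\rangle. \tag{14}$$

*The mean of $G$.* Sum (3) over an orthonormal basis of the range of $\Pi$. The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $\rho$, so

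$$\sum_{r,i,c}\kappa_{r,i}a_{r,i}(c)|\Pi(e_cw_{r,i}^T)|^2\le\rho/k+\sqrt{\rho F_0}\le(\rho+\sqrt\rho)/k. \tag{15}$$

We have

$$Eg_t(c_t)=\beta_t^2\Big[\sum_ca_t(c)|\Pi(e_cw_t^T)|^2-|\Pi(a_tw_t^T)|^2\Big].$$

In the first $\ell$ rounds, $\Pi(a_tw_t^T)=(a_t-u)w_t^T$. Hence

$$EG\le\sigma^2(1+2/s)(\rho+\sqrt\rho-\tau_\ell)\le\sigma^2(\rho-\tau_\ell+5\sqrt\rho).$$

*The variance of $G$.* Let $G_r$ be the contribution of round $r$, and condition on the earlier rounds. Different processors draw independently. Two draws $t\ne t'$ at a processor with composition $\nu$ contribute covariance $-\operatorname{Cov}_\nu(g_t,g_{t'})/(s-1)$. The conditional variance of $G_r$ is therefore at most twice the sum of the individual variances, and its mean is at most $8EG_r$.

The conditional mean of $G_r$ is $\langle\phi,N_{r-1}\rangle$, where $\phi(c,i)=s^{-1}\sum_{t\in(r,i)}g_t(c)\in[0,2]$. By (5) for the first $r-1$ rounds, its variance is at most $4EG_r$. Thus

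$$\operatorname{Var}G\le R\sum_r\operatorname{Var}G_r\le12R\,EG\le C\sigma^4\rho.$$

*The second term of (14).* Each summand has nonpositive conditional mean, because $\nu_t$ is the conditional mean of $e_{c_t}$. The sum is therefore bounded above by a centered martingale with variance at most $8EG\le C\sigma^4\rho$.

*The third term of (14).* A hypergeometric variable has no larger moment generating function than the corresponding binomial variable (Hoeffding, 1963, Theorem 4). Applying this round by round gives

$$E\prod_iz_i^{N_r(c,i)}\le\big((A_rz)_c\big)^s\qquad(z_i>0).$$

In particular, $E2^{N_r(c,i)}\le e^{sA_r(c,i)}$. Call round $r$ *good* if $N_{r-1}(c,i)\le2sA_{r-1}(c,i)+\sigma^2$ for all $c,i$. All rounds are good except with probability at most $Rk^22^{-\sigma^2}$.

In a good round, $\nu_t(c)\le4a_t(c)+2/k$, since at least $s/2$ observations remain at each draw. Goodness is known before the round starts, so the third term restricted to good rounds is a martingale. By (5), $E\langle X_{t-1},\phi\rangle^2\le4\sigma^2|\Pi\phi|^2$ for every $\phi$. The variance of the restricted term is thus at most

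$$C\sigma^2s\sum_{r,i,c}\kappa_{r,i}\big(a_{r,i}(c)+1/k\big)|\Pi(e_cw_{r,i}^T)|^2\le C\sigma^4\rho.$$

Here we used (15), together with $\sum_{r,i}\kappa_{r,i}w_{r,i}w_{r,i}^T\preceq I$ from (2). Chebyshev's inequality, applied to the three terms, proves the first assertion.

*The uniform law.* Let $f=|\Pi N|$. Let $N'$ and $f'$ result from swapping two independently and uniformly chosen observations. The random transposition chain has spectral gap $2/n$ (Diaconis and Shahshahani, 1981), so $\operatorname{Var}_*f\le\frac n2E(f-f')_+^2$.

If $f>0$, then $f-f'\le\langle\phi,N-N'\rangle$ for the unit matrix $\phi=\Pi N/f$. This is a signed sum of four entries of $\phi$. Its mean square given $N$ is at most

$$8\sum_{c,j}N(c,j)\phi(c,j)^2/n+8/k^2\le16\max N/n.$$

Since $E_*2^{N(c,j)}\le e^{\sigma^2}$, we have $E_*\max N\le\log_2(k^2e^{\sigma^2})\le2\sigma^2$. Hence $\operatorname{Var}_*f\le16\sigma^2$. By (1), $E_*f^2\ge\sigma^2\rho$, so $E_*f\ge\sigma(\sqrt\rho-4)$. Chebyshev's inequality proves the second assertion. ∎

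### S.2 Proof of Lemma 4

We express the sum as a point probability for independent variables and bound it by Fourier inversion. This strategy is familiar from asymptotic enumeration (McKay and Wormald, 1990; Barvinok and Hartigan, 2010).

**Step 1: Independent paths.** Let the observations move independently through the first schedule, each crossing to the partner with probability $1/2$ in each round. Let $Q_{r,i}$ be the number leaving $i$ in round $r$, minus $s/2$. Conditionally on $Q=0$, the process is Algorithm 2, and

$$P(Q=0)=\Big[\binom s{s/2}2^{-s}\Big]^{kR}\ge\Big(\frac2{\pi s}\Big)^{kR/2}e^{-kR/(3s)}.$$

Since $A=J$, the destinations are independent and uniform. Let $Y\in\mathbb Z^{k-1}$ list the final loads of the first $k-1$ processors, each minus $s$. Then $\det\operatorname{Cov}Y=s^{k-1}/k$, and Stirling's formula gives

$$P(Y=0)\le\gamma_0:=\sqrt k\,(2\pi s)^{-(k-1)/2}.$$

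Give each observation a second path, through the second schedule, with the same origin and destination. Draw it from its conditional law given these endpoints, independently of everything else. Define $Q'$ from the second paths. Since $\mu(y)=k^{-n}P(Q=0\mid y)/P(Q=0)$, and likewise for $\mu'$,

$$\sum_y\frac{\mu(y)\mu'(y)}{\mu_*(y)}=\frac{P(Y=0)\,P(Q=Q'=0)}{P(Q=0)^2}. \tag{16}$$

The vector $Y$ is an integer linear function of $Q$. This function is onto $\mathbb Z^{k-1}$ because the hypercube is connected. Hence there are unimodular changes of coordinates $Q\leftrightarrow(\Gamma,Y)$ and $Q'\leftrightarrow(\Gamma',Y)$. Put

$$\Xi=(\Gamma,\Gamma',Y)\in\mathbb Z^D,\qquad D=2kR-k+1,\qquad\Sigma=\operatorname{Cov}\Xi.$$

The event $Q=Q'=0$ is the event $\Xi=0$.

**Step 2: The covariance.** Let $Z_{r,i}$ be the number leaving $i$ in round $r$ minus the number staying, and define $Z'$ similarly. Then $\operatorname{Cov}Z=sI$. The map $Q\mapsto Z$ is linear and triangular with diagonal entries $2$, so $\det\operatorname{Cov}Q=(s/4)^{kR}$.

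An observation with origin $c$ and destination $j$ contributes $\frac k2a_{r,i}(c)w_{r,i}(j)$ to $Z_{r,i}$ on average. Therefore $\operatorname{Cov}(Z,Z')=s\Phi^T\Phi'$. By (8), the nonzero squared canonical correlations between $Q$ and $Q'$ are the nonzero eigenvalues of $J\otimes(I-J)+KK'$. Exactly $k-1$ of them equal one, and they correspond to the shared vector $Y$. The others are eigenvalues of $KK'$, which lie in $[0,1/4]$. Regressing on $Y$ gives

$$\det\Sigma=\frac{(s/4)^{2kR}}{\det\operatorname{Cov}Y}\det(I-KK')>0.$$

Let $I_0=\int_{\mathbb R^D}e^{-\omega^T\Sigma\omega/2}\,d\omega$. It follows that

$$(2\pi)^{-D}I_0=\Big(\frac2{\pi s}\Big)^{kR}\frac{\det(I-KK')^{-1/2}}{\gamma_0}\le\Big(\frac2{\pi s}\Big)^{kR}\frac{e^{\operatorname{tr}(KK')}}{\gamma_0}.$$

In view of (16), it remains to prove

$$P(\Xi=0)\le(2\pi)^{-D}I_0\,e^{CkR^4/s}. \tag{17}$$

**Step 3: The characteristic function.** Let $\Delta$ be the change in $\Xi$ when the pair of paths of a uniformly chosen observation is redrawn given its origin. Then $\Sigma=\frac n2E\Delta\Delta^T$. Put

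$$\delta(\omega)=E(1-\cos\langle\omega,\Delta\rangle),\qquad\Psi(\omega)=n\delta(\omega)/2.$$

Independence and the inequality $|z|\le e^{-(1-|z|^2)/2}$ give $|Ee^{\mathrm i\langle\omega,\Xi\rangle}|\le e^{-\Psi(\omega)}$.

Each round of each schedule has $2k$ possible moves, which we call edges. Let $\theta$ assign a real weight to every edge of the two schedules. The total weight of all paths equals $\langle\omega(\theta),\Xi\rangle$ plus a constant. The map $\theta\mapsto\omega(\theta)$ is linear and onto, and it sends integer vectors to integer vectors. Define the norm $\|\omega\|=\min\{|\theta|:\omega(\theta)=\omega\}$.

A pair of paths uses $2R$ edges, and with a uniform origin each edge is used with probability $1/(2k)$. By Cauchy–Schwarz,

$$|\langle\omega,\Delta\rangle|\le2\sqrt R\,\|\omega\|,\qquad\omega^T\Sigma\omega\le sR\|\omega\|^2. \tag{18}$$

**Step 4: A global lower bound on $\Psi$.** We claim that

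$$\min_{z\in\mathbb Z^D}\|\omega+2\pi z\|^2\le CkR\,\delta(\omega). \tag{19}$$

Fix $\theta$ with $\omega(\theta)=\omega$. All complex variables and functions in this step have modulus one. Write $f\approx g$ when $E|f-g|^2\le C\delta(\omega)$. Each use of this relation below involves a bounded number of triangle inequalities. We use the following fact.

$(*)$ If $f\approx g$, and $f,g$ are conditionally independent given $\zeta$, then $f\approx\alpha(\zeta)$ for some function $\alpha$.

Indeed, one may take the best value of $g$ for each value of $\zeta$.

Take a pair of paths with uniform origin $c$ and common destination $j$. Let $z$ and $z'$ be the products of $e^{\mathrm i\theta}$ along the two paths. Two conditionally independent copies of $zz'$ given $c$ have mean squared distance $2\delta(\omega)$. By $(*)$, $zz'\approx\alpha_*(c)$ for some $\alpha_*$. If $\tilde z$ is obtained by redrawing the first path given $(c,j)$, it follows that $z\approx\tilde z$.

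Let $v$ be the position of the first path after round $L$, and let $\eta$ be its remainder from $v$ to $j$. The butterfly has exactly one path from $c$ to $v$. Thus $z=H(c,v)G(\eta)$ for suitable functions $H,G$, and $\eta$ is independent of $c$. The pair $(\eta,\tilde\eta)$ is also independent of $c$, and its members are conditionally independent given $j$.

Let $c^\circ,v^\circ$ be further independent uniform processors, and put $f(v)=H(c,v)\overline{H(c^\circ,v)}$. Applying $z\approx\tilde z$ with origins $c$ and $c^\circ$ gives $f(v)\approx f(\tilde v)$. The joint law of $(v,\tilde v)$ is $BB^T/k$, so

$$E|f(v)-f(\tilde v)|^2\ge(1-b)\,E|f(v)-f(v^\circ)|^2.$$

As $b\le1/2$, we get $f(v)\approx f(v^\circ)$. Fixing the best values of $c^\circ$ and $v^\circ$ gives a function $\alpha$ with $\alpha(c)H(c,v)\approx H(c^\circ,v)$. Consequently,

$$\alpha(c)z\approx H(c^\circ,v)G(\eta)\approx H(c^\circ,\tilde v)G(\tilde\eta).$$

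By $(*)$, there is a function $\beta$ such that

$$\alpha(c)z\approx\beta(j),\qquad\alpha'(c)z'\approx\overline{\beta(j)},\qquad\text{where }\alpha'=\overline{\alpha\alpha_*}.$$

Let $x_r$ be the position of the first path after round $r$, and split $z=z_{\le r}z_{>r}$ at that time. The variables $\alpha(c)z_{\le r}\approx\beta(j)\overline{z_{>r}}$ are conditionally independent given $x_r$. By $(*)$, there are functions $\alpha_r$, with $\alpha_0=\alpha$ and $\alpha_R=\beta$, such that $\alpha(c)z_{\le r}\approx\alpha_r(x_r)$. Comparing consecutive times gives

$$\alpha_{r-1}(x_{r-1})\,e^{\mathrm i\theta(x_{r-1},x_r)}\,\overline{\alpha_r(x_r)}\approx1,$$

with a constant independent of $r$. The same argument applies to the second path, with end functions $\alpha'$ and $\bar\beta$.

Add $\arg\alpha_{r-1}(x_{r-1})-\arg\alpha_r(x_r)$ to the weight of each edge, and do likewise in the second schedule, taking $\arg\bar\beta=-\arg\beta$. Along a pair of paths, the added weights sum to a function of the origin. They therefore leave $\omega(\theta)$ unchanged. Now reduce every weight modulo $2\pi$ to $[-\pi,\pi]$, which changes $\omega$ by an element of $2\pi\mathbb Z^D$. The new weights have mean square at most $C\delta(\omega)$ in each round. There are $4kR$ edges in all, so (19) follows.

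**Step 5: Integration.** Let $\mathcal V$ be the set of $\omega$ having least norm in their class modulo $2\pi\mathbb Z^D$. Fourier inversion gives

$$P(\Xi=0)\le(2\pi)^{-D}\int_{\mathcal V}e^{-\Psi}.$$

By (19), $\Psi(\omega)\ge c_0(s/R)\|\omega\|^2$ on $\mathcal V$ for an absolute $c_0\in(0,1)$. The set $\mathcal V$ contains a neighborhood of zero, and $\Psi\le\frac12\omega^T\Sigma\omega$. By homogeneity, $\omega^T\Sigma\omega\ge2c_0(s/R)\|\omega\|^2$ everywhere. With (18), this gives

$$\Delta^T\Sigma^{-1}\Delta\le CR^2/s. \tag{20}$$

Let $\mathcal B=\{\omega:\|\omega\|\le1/(2\sqrt R)\}$. On $\mathcal B$ we have $|\langle\omega,\Delta\rangle|\le1$, so the Hessian of $\Psi$ is at least $\Sigma/2$. The probability density $\nu\propto1_{\mathcal B}e^{-\Psi}$ is thus an even log-concave function times the $N(0,2\Sigma^{-1})$ density. For such a density, the fourth moment of any linear function is at most its Gaussian value (Brascamp and Lieb, 1976, Theorem 5.1). By (20),

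$$E_\nu\big[\tfrac12\omega^T\Sigma\omega-\Psi\big]\le\frac n{48}E_\nu E\langle\omega,\Delta\rangle^4\le\frac{CnR^4}{s^2}=\frac{CkR^4}s.$$

Jensen's inequality now yields

$$I_0\ge\Big(\int_{\mathcal B}e^{-\Psi}\Big)E_\nu e^{\Psi-\omega^T\Sigma\omega/2}\ge e^{-CkR^4/s}\int_{\mathcal B}e^{-\Psi}.$$

On $\mathcal V\setminus\mathcal B$, the lower bound on $\Psi$ and (18) give

$$\Psi(\omega)\ge\frac{c_0s}{8R^2}+\frac{c_0}{2R^2}\,\omega^T\Sigma\omega.$$

Since $D\le2kR$ and $s\ge C_0kR^4$ with $C_0$ large,

$$\int_{\mathcal V\setminus\mathcal B}e^{-\Psi}\le e^{-c_0s/(8R^2)}(R^2/c_0)^{D/2}I_0\le e^{-c_0s/(16R^2)}I_0\le\frac{CkR^4}sI_0.$$

Adding the two integrals proves (17), and hence the lemma. ∎
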